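# Multipliers of Finite Order in Pessimistic Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive pointwise necessary optimality conditions of the Fritz John type for pessimistic bilevel programs without constraint qualifications, convexity, or growth conditions. We assume that the map of worst-case responses is inner semicompact, that the lower-level objective and inequalities are $C^3$, and that lower-level equalities, if any, are $C^{n+3}$, where $n$ is the dimension of the leader's variable. The multipliers are finite combinations of derivatives at points. Their order is at most two for the objective and the inequalities and at most $n+2$ for the equalities, where order $n-1$ may be needed. They can be adapted to any factorization of the lower-level data that makes the follower indifferent between responses. For semialgebraic data and almost every polynomial perturbation preserving this factorization, the multiplier of the upper-level objective can be taken nonzero at upper-level regular solutions, for all smooth upper-level objectives at once. Under the assumptions of Dempe, Mordukhovich and Zemkoho, the construction returns their KM-stationarity conditions.

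**Keywords:** pessimistic bilevel programs; two-level value functions; optimality conditions; higher-order multipliers; semialgebraic optimization

**Mathematics Subject Classification:** 49J53; 90C26; 90C31; 90C46; 90C47

## 1 Introduction

We study the pessimistic bilevel program

$$(P_p)\qquad \min_{x\in X}\ \varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\},$$

where $S(x):=\arg\min_y\{f(x,y)\mid y\in K(x)\}$ is the solution set of the follower and

$$X:=\{x\in\mathbb R^n\mid G(x)\le 0\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0,\ c(x,y)=0\}.$$

Here $g$ has $p\ge0$ components and $c$ has $q\ge0$ components. The lower-level value function (LLVF) is denoted by $\varphi$. The elements of $S_p(x):=\arg\max\{F(x,y)\mid y\in S(x)\}$ are called *worst-case responses*.

Our starting point is the theorem of Dempe, Mordukhovich and Zemkoho [10, Theorem 3.1]. For $q=0$ it establishes the so-called KM-stationarity of a local optimal solution $\bar x$. It requires inner semicompactness of $S_p$, the Mangasarian–Fromovitz condition on both levels, and two further conditions at each $\bar y\in S_p(\bar x)$:

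**(A1)** The map $\Xi(\vartheta):=\{(x,y)\mid g(x,y)\le0,\ f(x,y)-\varphi(x)\le\vartheta\}$ is calm at $(0,\bar x,\bar y)$.

**(A2)** If $\lambda\ge0$, $\beta\ge0$, $\beta^\top g=0$ and $\lambda\nabla_yf+\nabla_yg^\top\beta=0$ at $(\bar x,\bar y)$, then $\lambda x^*=-\lambda\nabla_xf-\nabla_xg^\top\beta$ for every limiting subgradient $x^*\in\partial(-\varphi)(\bar x)$.

These conditions make $\varphi_p$ locally Lipschitzian, and they already fail for $f=(y-x)^2$. The extension to nonsmooth data in [11] also rests on the Lipschitz continuity of $\varphi_p$. The C-stationarity theory in [2] concerns convex followers under qualification conditions. Stein and Zemkoho [22] recently obtained KKT-type conditions from Wolfe duality under convexity assumptions. Chen, Li and So [6] and Yang, Jiang and Yue [23] study stationarity of $\varphi_p$ under uniform error bounds, or assuming that $\varphi_p$ is Lipschitzian. It is noted in [23] that the gradients of penalty approximations may be unbounded without such a bound.

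Merely passing to a Fritz John form does not help. The LLVF constraint has an abnormal multiplier at every feasible point, and qualification conditions also fail for the reformulations in [16, 24]; see [20]. We therefore change what is normalized. The approximate multipliers of one constraint, attached to different responses, are added to form a single functional, and this functional is normalized. The familiar abnormal multiplier then becomes zero. When responses collide, their multipliers produce derivatives in the limit. This leads to the following results.

**(i)** For sufficiently smooth lower-level data, a nonzero multiplier of finite order exists at every local optimal solution where $S_p$ is inner semicompact (Theorem 3.3). Neither (A1), nor (A2), nor regularity of the constraints is assumed. The lower-level solution sets may be continua, and $\varphi_p$ may be discontinuous.

**(ii)** The same rule holds at local minimizers of the lower semicontinuous hull of $\varphi_p$, provided in addition that $\varphi$ is upper semicontinuous and $S(\bar x)$ is bounded (Theorem 3.6).

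**(iii)** For almost every polynomial perturbation of a semialgebraic follower, the multiplier of $F$ can be taken nonzero at all upper-level regular solutions covered by (i) or (ii), whatever $F$ is (Theorem 4.1). The perturbations can be chosen to preserve a prescribed indifference of the follower, so they do not reduce $(P_p)$ to an optimistic program.

**(iv)** The order two for the objective cannot be lowered, and the order $n+2$ for equalities cannot be lowered below $n-1$ (Section 5).

Several ingredients come from earlier work. Replacing $\varphi(x)$ by $f(x,w)$ with an auxiliary feasible point $w$ is the device of [16, 24]. The penalty argument follows McShane [18], and the approximate complementarity is of the kind introduced in [1]. Fritz John conditions without lower-level regularity, with ordinary multipliers, are known in generalized semi-infinite programming [13]. Lemma 2.1 combines an elementary form of Kergin interpolation [15] with the estimate behind Courrège's theorem on the positive maximum principle [8]. Second-order lower-level conditions were used for optimistic programs, under partial calmness, in [17]. Genericity of qualification conditions was studied in [4] for semialgebraic programs and in [14] for optimistic programs with a scalar leader's variable.

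Section 2 collects the tools. Section 3 contains the multiplier rule, Section 4 its generic normality, and Section 5 the examples. Section 6 concludes.

In all that follows, $F,G,f,g,c$ are at least $C^1$ and $S_p(x)\neq\emptyset$ for $x\in X$. We write $H=(H_0,\dots,H_{p+q}):=(f,g,c)$.

## 2 Tools of Variational Analysis and Semialgebraic Geometry

The map $S_p$ is *inner semicompact* at $\bar x$ if every sequence $x_k\to\bar x$ in $X$ admits $y_k\in S_p(x_k)$ with a convergent subsequence. In that case some closed ball meets $S_p(x)$ for all $x\in X$ near $\bar x$. The point $\bar x$ is *upper-level regular* if $\alpha\geq 0$, $\alpha^\top G(\bar x)=0$ and $\nabla G(\bar x)^\top\alpha=0$ imply $\alpha=0$. For $q=0$, *lower-level regularity* at $(\bar x,y)$ is the same condition for $g(\bar x,\cdot)$ at $y$.

A *point functional of order at most $r$* on $\mathbb R^d$ is a finite sum

$$T(h)=\sum_l\sum_{|\nu|\le r}t_{l\nu}\,\partial^\nu h(u_l),\qquad h\in C^r(\mathbb R^d).$$

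It acts componentwise on vector functions. Evaluation at $u$ is denoted by $\delta_u$. We use the seminorm $\|T\|_r:=\max_{|\nu|\le r}|T(u^\nu)|$, where $u^\nu$ are the monomials.

**Lemma 2.1 (limits of colliding multipliers).** *Let $T_k=\sum_{s=0}^Nt_{ks}\delta_{u_{ks}}$, where $u_{ks}\to u_s$ and all these points lie in the interior of a closed ball $B$. Suppose that $\|T_k\|_r$ is bounded and that either*

(a) *$r=N$, or*

(b) *$r=2$ and $t_{ks}\ge0$ for all $s\ge1$.*

*Then there is a point functional $T$ of order at most $r$, supported in $\{u_0,\dots,u_N\}$, such that along a subsequence $T_k(h_k)\to T(h)$ whenever $h_k\to h$ in $C^r(B)$. In particular, $\|T_k\|_r\to\|T\|_r$.*

**Proof.** We first show that, with $C$ independent of $k$,

$$|T_k(h)|\le C\,\|T_k\|_r\,\|h\|_{C^r(B)}.\tag{2.1}$$

In case (a) it suffices to interpolate $h$ at arbitrary points $a_0,\dots,a_N\in B$ by a polynomial of degree at most $N$ whose coefficients are bounded by $C\|h\|_{C^N(B)}$. This is clear for $N=0$. For $N\ge1$ write

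$$h(u)=h(a_0)+\sum_{l}(u-a_0)_l\,h_l(u),\qquad h_l(u):=\int_0^1\partial_lh\big(a_0+t(u-a_0)\big)\,dt.$$

Since $\|h_l\|_{C^{N-1}(B)}\le\|h\|_{C^N(B)}$, we may replace each $h_l$ by its interpolant at $a_1,\dots,a_N$, which exists by induction.

In case (b) let $Q$ be the Taylor polynomial of degree one of $h$ at $u_{k0}$. The sign assumption gives

$$|T_k(h-Q)|\le C\|h\|_{C^2(B)}\,T_k\big(\|\cdot-u_{k0}\|^2\big).$$

Both $Q$ and $\|\cdot-u_{k0}\|^2$ have degree at most two, so (2.1) follows.

By (2.1), a subsequence converges weak$^*$ in the dual of the separable space $C^r(B)$. The limit is a distribution of order at most $r$ supported in $\{u_0,\dots,u_N\}$, hence a point functional [12, Theorem 2.3.4]. The assertion about $h_k$ follows from (2.1) as well. □

The next statement combines Danskin's formula with the Fritz John rule; see [7, Theorems 2.8.2 and 6.1.1].

**Lemma 2.2 (multiplier rule for minimax problems).** *Let $N$ be a compact metric space, and let $\psi(\xi,y)$ and $\nabla_\xi\psi(\xi,y)$ be continuous on $\mathbb R^d\times N$. Let $\hat\xi$ locally minimize $\max_{y\in N}\psi(\xi,y)$ subject to finitely many $C^1$ constraints $b_i(\xi)\le0$ or $b_i(\xi)=0$. Then there are finitely many maximizers $y_s$ of $\psi(\hat\xi,\cdot)$ and numbers $v_s\ge0$ and $\gamma_i$, not all zero, such that*

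$$\sum_sv_s\nabla_\xi\psi(\hat\xi,y_s)+\sum_i\gamma_i\nabla b_i(\hat\xi)=0,\qquad\gamma_ib_i(\hat\xi)=0,$$

*with $\gamma_i\ge0$ for the inequalities.*

We also use the Tarski–Seidenberg principle, cell decomposition, and semialgebraic choice [3]. Pawłucki's Puiseux theorem with parameters [21] states the following. If $\psi$ is bounded, analytic and semialgebraic on $(0,t_0)\times U$, with $U$ an open ball, then for some integer $e\ge1$ the function $\psi(t^e,\theta)$ extends analytically near $(0,\theta)$ for all $\theta$ outside a closed nowhere dense subset of $U$.

**Lemma 2.3 (logarithmic derivatives).** *Let $\psi_1,\dots,\psi_M$ be semialgebraic functions on $(0,1)\times U$, where $U$ is an open ball. Then there are $\theta^*\in U$ and $C>0$ such that, for all small $t>0$, each $\psi_l(t,\cdot)$ is differentiable at $\theta^*$ and*

$$\|\nabla_\theta\psi_l(t,\theta^*)\|\le C|\psi_l(t,\theta^*)|.$$

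**Proof.** By cell decomposition we may shrink the domain to $(0,t_0)\times U'$ so that each $\psi_l$ is analytic and one of the relations $\psi_l=0$, $0<|\psi_l|\le1$, $|\psi_l|\ge1$ holds throughout. In the last two cases apply Pawłucki's theorem to $\psi_l$ or $1/\psi_l$. After shrinking again, $\psi_l(t^e,\theta)=t^b\chi(t,\theta)$, where $b$ is an integer and $\chi$ is analytic and nonzero near $\{0\}\times U'$. Hence $\nabla_\theta\psi_l/\psi_l$ stays bounded as $t\downarrow0$. Doing this successively for $l=1,\dots,M$ proves the lemma. □

## 3 LLVF Approach without Constraint Qualifications

Put $r_i:=2$ for $0\le i\le p$ and $r_i:=n+2$ for $i>p$. We fix a *factorization* of the lower-level data:

$$H_i(x,y)=L_i\big(x,\pi_i(y)\big),\qquad \pi_i\in C^1(\mathbb R^m;\mathbb R^{m_i}),\quad L_i\in C^{r_i+1}(\mathbb R^n\times\mathbb R^{m_i}).\tag{3.1}$$

This is no structural restriction, since $\pi_i=\mathrm{id}$ is allowed whenever $H_i\in C^{r_i+1}$. Other choices record why the follower has many solutions: the follower is indifferent between feasible points with the same value of $\pi_0$. For instance, $\pi_0$ may drop variables that do not enter $f$, list the invariants of a symmetry, or multiply the factors of a matrix factorization.

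A continuous field $V:\mathbb R^m\to\mathbb R^m$, together with fields $V_i\in C^{r_i}(\mathbb R^{m_i};\mathbb R^{m_i})$, is called *admissible* if

$$\nabla\pi_i(y)V(y)=V_i(\pi_i(y))\quad\text{for all }y\text{ and }i.$$

When all $\pi_i=\mathrm{id}$, every smooth field is admissible.

Fix $\bar x\in X$ and a level $\bar F\in\mathbb R$. Let $A_1,\dots,A_J$ be pairwise disjoint nonempty closed sets whose union is

$$A:=\{y\in S(\bar x)\mid F(\bar x,y)\ge\bar F\},$$

and let $z_1,\dots,z_J\in S(\bar x)$ be *reference points*. The choice $J=1$ is allowed. Write $\bar L_0:=L_0(\bar x,\cdot)-\varphi(\bar x)$ and $\bar L_i:=L_i(\bar x,\cdot)$ for $i\ge1$.

**Definition 3.1 (multipliers of finite order).** A *multiplier* consists of a vector $\alpha$ and, for each $j$, of

- a measure $\mu^j=\sum_{s=1}^{n+2}v_{js}\delta_{y_{js}}$ with $v_{js}\ge0$, $y_{js}\in A_j$ and $v_{js}(F(\bar x,y_{js})-\bar F)=0$;
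- point functionals $T^j_i$ on $\mathbb R^{m_i}$, $i=0,\dots,p+q$, of order at most $r_i$, supported in $\pi_i(\{z_j,y_{j1},\dots,y_{j,n+2}\})$.

They must satisfy the following conditions for all admissible fields and all $h\in C^{r_i}$:

$$\sum_j\Big[\mu^j\big(\nabla_xF(\bar x,\cdot)\big)-\sum_iT_i^j\big(\nabla_xL_i(\bar x,\cdot)\big)\Big]+\nabla G(\bar x)^\top\alpha=0,\tag{3.2}$$

$$\mu^j\big(\langle\nabla_yF(\bar x,\cdot),V\rangle\big)=\sum_iT_i^j\big(\langle\nabla\bar L_i,V_i\rangle\big),\tag{3.3}$$

$$T_i^j(h\bar L_i)=0,\qquad T_0^j(1)=0,\qquad T_i^j(h)=0\ \text{ if }h\circ\pi_i=0,\tag{3.4}$$

$$T_i^j(h)\ge0\quad\text{if }i\le p,\ h\ge0\text{ and }h(\pi_i(z_j))=0,\tag{3.5}$$

$$\alpha\ge0,\qquad\alpha^\top G(\bar x)=0.\tag{3.6}$$

The multiplier is *nonzero* if $\alpha$, some $\mu^j$, or some $T^j_i$ is nonzero. It is *normal* if some $\mu^j\ne0$, and *singular* otherwise.

Only derivatives of the data at finitely many points enter this system. By (3.5), a functional $T_i^j$ with $i\le p$ consists of nonnegative point masses away from $u=\pi_i(z_j)$ and of a term

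$$t\,h(u)+\langle b,\nabla h(u)\rangle+\langle M,\nabla^2h(u)\rangle,\qquad M\succeq0.$$

The usual abnormal multiplier of the LLVF constraint corresponds to $\delta_u-\delta_u=0$ and is thus excluded.

We first derive approximate conditions, for which $C^1$ data suffice. Set

$$\Delta(x,w,y):=\big(f(x,y)-f(x,w),\ g(x,y),\ c(x,y)\big).$$

**Lemma 3.2 (approximate stationarity).** *Assume that $S_p$ is inner semicompact at $\bar x$, that $\varphi_p\ge\bar F$ on $X$ near $\bar x$, and that the set $\{y\in S(\bar x)\mid F(\bar x,y)>\bar F\}$ is bounded. Assume also that there are $\bar x_k\in X$ and $\bar z_{kj}\in S(\bar x_k)$ with*

$$\bar x_k\to\bar x,\qquad\varphi_p(\bar x_k)\to\bar F,\qquad\bar z_{kj}\to z_j.$$

*Then there are sequences, written without their index, of*

- *points $x\to\bar x$ in $X$, $w_j\to z_j$ with $w_j\in K(x)$, and $y_{js}$ converging to points of $A_j$, for $s=1,\dots,n+2$;*
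- *numbers $\varepsilon\to0$ and $v_{js}\ge0$, and vectors $\alpha\geq 0$ and $\eta_{js},\zeta_j\in\mathbb R^{1+p+q}$,*

*with the following properties. We have $(v,\alpha,\zeta)\ne0$ and $\alpha^\top G(x)=0$. The components $0,\dots,p$ of $\eta_{js}$ and $\zeta_j$ are nonnegative, and $\eta_{js}=0$ if $v_{js}=0$. With $|v|:=\sum_{j,s}v_{js}$,*

$$\Big\|\sum_{j,s}\big[v_{js}\nabla_xF(x,y_{js})-\nabla_xH(x,y_{js})^\top\eta_{js}\big]+\sum_j\nabla_xH(x,w_j)^\top\zeta_j+\nabla G(x)^\top\alpha\Big\|\le\varepsilon|v|,\tag{3.7}$$

$$\|v_{js}\nabla_yF(x,y_{js})-\nabla_yH(x,y_{js})^\top\eta_{js}\|\le\varepsilon|v|,\qquad\|\nabla_yH(x,w_j)^\top\zeta_j\|\le\varepsilon|v|,\tag{3.8}$$

$$\zeta_{j0}=\sum_s\eta_{js0},\qquad\zeta_{ji}\Delta_i(x,w_j,w_j)=0,\qquad|\eta_{jsi}\Delta_i(x,w_j,y_{js})|\le\varepsilon|v|,\tag{3.9}$$

$$v_{js}|F(x,y_{js})-\bar F|\le\varepsilon|v|.\tag{3.10}$$

**Proof.** *Step 1: a penalty majorant.* Choose a closed ball $B$ that meets every $A_j$, meets $S_p(x)$ for all $x\in X$ near $\bar x$, and contains $\{y\in S(\bar x)\mid F(\bar x,y)>\bar F\}$. The function $D(y):=\operatorname{dist}(y,B)^2$ is $C^1$. Take pairwise disjoint compact neighborhoods $N_j$ of the sets $A_j\cap B$.

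Let $\Delta^+$ be obtained from $\Delta$ by replacing the components $0,\dots,p$ with their positive parts, and put $P:=\|\Delta^+\|^2$. For $\sigma>0$ define

$$\Psi_\sigma(x,w,\tau):=\max_j\max_{y\in N_j}\big[F(x,y)-D(y)-\tau\sigma P(x,w_j,y)\big].$$

We claim that there is $\rho>0$ such that $\Psi_\sigma\ge\bar F$, for all $\sigma$, on the compact set

$$\Omega:=\big\{(x,w,\tau)\mid x\in X,\ w_j\in K(x),\ \|(x,w)-(\bar x,z)\|\le\rho,\ |\tau-1|\le\tfrac12\big\}.$$

Indeed, take $y\in S_p(x)\cap B$. Then $F(x,y)\ge\bar F$, $D(y)=0$, and $P(x,w_j,y)=0$ for every $j$. As $(x,w)\to(\bar x,z)$, any cluster point $y^*$ of such points satisfies $y^*\in K(\bar x)$, $f(\bar x,y^*)\le f(\bar x,z_1)=\varphi(\bar x)$ and $F(\bar x,y^*)\ge\bar F$. Thus $y^*\in A\cap B$. For small $\rho$ the point $y$ therefore lies in some $N_j$, which proves the claim.

*Step 2: approximate minimizers.* Put $\bar\xi_k:=(\bar x_k,\bar z_k,1)$. We have $P(\bar x_k,\bar z_{kj},y)=0$ exactly when $y\in S(\bar x_k)$. By compactness,

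$$\lim_{\sigma\to\infty}\Psi_\sigma(\bar\xi_k)\le\varphi_p(\bar x_k).$$

Hence there are $\sigma_k\ge k$ and $\epsilon_k\downarrow0$ with $\Psi_{\sigma_k}(\bar\xi_k)\le\bar F+\epsilon_k^2$. Let $\xi_k=(x,w,\tau)$ minimize $\Psi_{\sigma_k}(\xi)+\|\xi-\bar\xi_k\|^2$ over $\Omega$. By Step 1,

$$\|\xi_k-\bar\xi_k\|\le\epsilon_k,\qquad\bar F\le\Psi_{\sigma_k}(\xi_k)\le\bar F+\epsilon_k^2.\tag{3.11}$$

In particular, the bounds involving $\rho$ and $\tau$ are inactive for large $k$.

*Step 3: the maximizers.* Call $y\in N_j$ *active* if it attains the maximum in $\Psi_{\sigma_k}(\xi_k)$. By (3.11), $\sigma_kP$ is bounded at active points. So every cluster point $y^*$ of active points in $N_j$ belongs to $S(\bar x)$ and satisfies

$$F(\bar x,y^*)-D(y^*)\ge\bar F.$$

If $D(y^*)>0$, then $F(\bar x,y^*)>\bar F$ and thus $y^*\in B$, a contradiction. Hence $y^*\in A_j\cap B$.

Consequently, active points are interior to $N_j$ for large $k$, and $D$ and $\nabla D$ tend to zero uniformly on them. With $\hat\eta:=2\tau\sigma_k\Delta^+(x,w_j,y)$, each active point satisfies

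$$\nabla_yF(x,y)-\nabla_yH(x,y)^\top\hat\eta=\nabla D(y).\tag{3.12}$$

*Step 4: the multipliers.* Apply Lemma 2.2 at $\xi_k$. It gives finitely many active points $y_{js}$ with weights $v_{js}\ge0$, a multiplier $\alpha$ for $G(x)\le0$, and multipliers $\zeta_{ji}$, $i\ge1$, for the constraints $w_j\in K(x)$. They are not all zero. Put $\eta_{js}:=v_{js}\hat\eta_{js}$ and $\zeta_{j0}:=\sum_s\eta_{js0}$.

The stationarity equations in $x$ and $w_j$ give (3.7) and the second estimate in (3.8), with error at most $2\epsilon_k|v|$. The equation in $\tau$ gives

$$\sum_{j,s}v_{js}\,\sigma_kP(x,w_j,y_{js})=2(\tau-1)|v|\le2\epsilon_k|v|.\tag{3.13}$$

For fixed $j$, the weights enter $|v|$ and the equations in $x$ and $w_j$ only through the $n+2$ real linear forms

$$\sum_sv_{js}\big[\nabla_xF(x,y_{js})-\nabla_xH(x,y_{js})^\top\hat\eta_{js}\big],\qquad\sum_sv_{js}\hat\eta_{js0},\qquad\sum_sv_{js}.$$

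The nonnegative weights with the same values of these forms make up a polytope. Pass to a vertex that minimizes $\sum_sv_{js}P(x,w_j,y_{js})$. It has at most $n+2$ nonzero entries, and the upper bound in (3.13) persists. If fewer points remain, add fixed points of $A_j$ with zero weight.

The first estimate in (3.8) follows from (3.12). The last estimate in (3.9) follows from (3.13), since $\sum_i|\hat\eta_i\Delta_i|=2\tau\sigma_kP$. At active points,

$$0\le F-\bar F\le\epsilon_k^2+D+\tau\sigma_kP,$$

which gives (3.10). Finally, pass to a subsequence along which all $y_{js}$ converge. □

We can now prove the main result.

**Theorem 3.3 (multiplier rule for pessimistic bilevel programs).** *Let $\bar x$ be a local optimal solution to $(P_p)$, let $S_p$ be inner semicompact at $\bar x$, and fix a factorization* (3.1). *Put $\bar F:=\varphi_p(\bar x)$, so that $A=S_p(\bar x)$. Then a nonzero multiplier exists for every partition of $S_p(\bar x)$ into finitely many nonempty closed sets and every choice of reference points in $S(\bar x)$. In particular, a normal multiplier exists if the only singular multiplier is zero.*

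**Proof.** Lemma 3.2 applies with $\bar x_k=\bar x$ and $\bar z_{kj}=z_j$. For the $k$th member of the resulting sequences define

$$\mu^j_k:=\sum_sv_{js}\delta_{y_{js}},\qquad T^j_{ik}:=\sum_s\eta_{jsi}\,\delta_{\pi_i(y_{js})}-\zeta_{ji}\,\delta_{\pi_i(w_j)},$$

$$M_k:=|v|+\|\alpha\|+\sum_{i,j}\|T^j_{ik}\|_{r_i}.\tag{3.14}$$

If $|v|=0$, then $\eta=0$ and $\|T^j_{ik}\|_{r_i}\ge|\zeta_{ji}|$. Thus $M_k>0$ in all cases. The conclusions of Lemma 3.2 are positively homogeneous in the multipliers, so we may assume $M_k=1$.

Apply Lemma 2.1(b) for $i\le p$, and Lemma 2.1(a) with $N=n+2$ for $i>p$. Along a subsequence we obtain limits $\alpha,\mu^j,T^j_i$ with the required orders and supports. The quantity (3.14) equals one for the limits, so they are not all zero. By (3.10), $\mu^j$ charges only points where $F(\bar x,\cdot)=\bar F$. Condition (3.6) is immediate.

Since $L_i\in C^{r_i+1}$, the function $L_i(x,\cdot)$ and its gradients in both variables converge in $C^{r_i}$ on balls as $x\to\bar x$. Hence (3.7) gives (3.2).

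Let $V$ be admissible. Then

$$\langle\nabla_yH_i(x,y),V(y)\rangle=\langle\nabla_uL_i(x,u),V_i(u)\rangle\quad\text{at }u=\pi_i(y).$$

Take the inner products of the vectors in (3.8) with $V(y_{js})$ and $V(w_j)$, respectively, and add them for fixed $j$. The limit is (3.3).

Put $L_{0k}:=L_0(x,\cdot)-f(x,w_j)$ and $L_{ik}:=L_i(x,\cdot)$ for $i\ge1$. By (3.9), $T^j_{ik}(hL_{ik})\to0$ and $T^j_{0k}(1)=0$. Also, $T^j_{ik}(h)=0$ whenever $h\circ\pi_i=0$. This proves (3.4).

Finally, let $i$ and $h$ be as in (3.5). The translates

$$h_k:=h\big(\cdot+\pi_i(z_j)-\pi_i(w_j)\big)$$

are nonnegative, vanish at $\pi_i(w_j)$, and converge to $h$ in $C^2$ on balls. Therefore $T^j_i(h)=\lim T^j_{ik}(h_k)\ge0$. □

For comparison, we show that the construction returns the theorem of [10] under its own assumptions, including $C^1$ data.

**Corollary 3.4 (KM-stationarity as the case of order zero).** *Let $q=0$, and let $\bar x$ be an upper-level regular local optimal solution at which $S_p$ is inner semicompact. Assume lower-level regularity on $S(\bar x)$, and* (A1), (A2) *on $S_p(\bar x)$. Then for each $z\in S(\bar x)$ there are $\kappa>0$, convex weights $v_s$, points $y_s\in S_p(\bar x)$ with $s=1,\dots,n+1$, and vectors $\beta_s,\gamma\ge0$ and $\alpha$ such that* (3.6) *holds and*

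$$\sum_sv_s\nabla_x(F-\kappa f-\beta_s^\top g)(\bar x,y_s)+\kappa\nabla_x(f+\gamma^\top g)(\bar x,z)+\nabla G(\bar x)^\top\alpha=0,$$

$$\nabla_y(F-\kappa f-\beta_s^\top g)(\bar x,y_s)=0,\qquad\nabla_y(f+\gamma^\top g)(\bar x,z)=0,$$

$$\beta_s^\top g(\bar x,y_s)=0,\qquad\gamma^\top g(\bar x,z)=0.$$

These are the KM-conditions of [10] with $\lambda_s=-\kappa$ and a single lower-level solution $z$. They form a normal multiplier of order zero for $J=1$ and $\pi_i=\mathrm{id}$, with

$$T_0=\kappa(\mu-\delta_z),\qquad T_i=\sum_sv_s\beta_{si}\delta_{y_s}-\kappa\gamma_i\delta_z.$$

**Proof.** Under these assumptions $S$ is Lipschitz-like at $(\bar x,\bar y)$ for each $\bar y\in S_p(\bar x)$; see [9, Section 5]. Let $y\in K(\bar x)$ be near $\bar y$ and put $\vartheta:=f(\bar x,y)-\varphi(\bar x)$. By (A1), the point $(\bar x,y)$ is within $C\vartheta$ of the graph of $S$. The Lipschitz-like property gives $\operatorname{dist}(y,S(\bar x))\le C'\vartheta$, and hence $F(\bar x,y)-\bar F\le C''\vartheta$.

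Take $J=1$, $\bar x_k=\bar x$ and $\bar z_{k1}=z$ in the proof of Lemma 3.2. For some $\kappa_0\ge0$,

$$F(\bar x,y)-D(y)-\bar F\le\kappa_0\big(f(\bar x,y)-\varphi(\bar x)\big)\quad\text{on }K(\bar x)\cap N_1.\tag{3.15}$$

Otherwise points violating this inequality for $\kappa_0\to\infty$ would cluster at some $\bar y\in S_p(\bar x)$, contradicting the local estimate.

Fix $\kappa>\kappa_0$ and replace the penalty $\tau\sigma P$ by $\kappa\Delta_0+\tau\sigma\|\max(g,0)\|^2$. Step 1 remains valid because $\Delta_0\le0$ for $y\in S(x)$. Step 2 follows from (3.15). In Step 3, (3.15) and $\kappa>\kappa_0$ force $\Delta_0=0$ at every cluster point. The rest is unchanged, and we obtain (3.7)–(3.10) with $\eta_{s0}=\kappa v_s$ and $\zeta_0=\kappa|v|$.

Now normalize the vector $(v,\alpha,\eta,\zeta)$ itself and pass to the limit. By lower-level regularity, $v_s=0$ implies $\eta_s=0$, and $|v|=0$ implies $\zeta=0$. In the latter case upper-level regularity gives $\alpha=0$, which is impossible. Thus we can scale to $|v|=1$. Define $\beta_{si}:=\eta_{si}/v_s$ for $v_s>0$ and $\gamma_i:=\zeta_i/\kappa$, for $i\ge1$. Carathéodory's theorem reduces the number of points to $n+1$. □

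The freedom to split $S_p(\bar x)$ can remove the value function from the conditions altogether.

**Corollary 3.5 (finitely many interior worst-case responses).** *Let $q=0$ and $f,g\in C^3$. Let $\bar x$ be a local optimal solution at which $S_p$ is inner semicompact, and let $S_p(\bar x)=\{y_1,\dots,y_J\}$ with $g(\bar x,y_j)<0$. Then there are $v_j\ge0$, $b_j\in\mathbb R^m$, symmetric matrices $M_j\succeq0$, and $\alpha$ satisfying* (3.6), *not all zero, such that the functions*

$$\ell_j:=v_jF-\langle b_j,\nabla_yf\rangle-\langle M_j,\nabla^2_{yy}f\rangle$$

*satisfy*

$$\sum_j\nabla_x\ell_j(\bar x,y_j)+\nabla G(\bar x)^\top\alpha=0,\qquad\nabla_y\ell_j(\bar x,y_j)=0,\qquad M_j\nabla_{yy}^2f(\bar x,y_j)=0.$$

**Proof.** Apply Theorem 3.3 with $\pi_i=\mathrm{id}$, $A_j=\{y_j\}$ and $z_j=y_j$. By (3.4) and (3.5), $T^j_i=0$ for $i\ge1$ and

$$T_0^j(h)=\langle b_j,\nabla h(y_j)\rangle+\langle M_j,\nabla^2h(y_j)\rangle,\qquad M_j\succeq0.$$

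The first equation is (3.2). The second is (3.3) for constant fields. The third is (3.3) for affine fields vanishing at $y_j$, because $\nabla_yf(\bar x,y_j)=0$. □

Thus ties between distinct lower-level solutions need no multiplier here. For optimistic programs they do, as Mirrlees' example shows [19].

Since $(P_p)$ often has no solution, we also consider *relaxed local solutions*; cf. [5]. These are points $\bar x\in X$ for which there are $\bar F\in\mathbb R$ and $\bar x_k\to\bar x$ in $X$ such that $\varphi_p(\bar x_k)\to\bar F$ and $\varphi_p\ge\bar F$ on $X$ near $\bar x$. If $X$ is nonempty and compact and $\varphi_p$ is bounded below, such a point exists with $\bar F=\inf_X\varphi_p$.

**Theorem 3.6 (multiplier rule for relaxed solutions).** *Let $\bar x$ be a relaxed local solution with value $\bar F$, and fix a factorization* (3.1). *Assume that $S_p$ is inner semicompact at $\bar x$, that $S(\bar x)$ is bounded, and that $\varphi$ is upper semicontinuous at $\bar x$ relative to $X$. Then a nonzero multiplier exists for $J=1$ and some reference point $z\in S(\bar x)$ with $F(\bar x,z)=\bar F$.*

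**Proof.** Along a subsequence choose $\bar z_k\in S_p(\bar x_k)$ converging to some $z$. Then $z\in K(\bar x)$, $F(\bar x,z)=\bar F$, and $f(\bar x,z)=\lim\varphi(\bar x_k)\le\varphi(\bar x)$. So $z\in S(\bar x)$ and Lemma 3.2 applies. The proof of Theorem 3.3 used nothing but the conclusions of that lemma. □

## 4 Generic Normality of the Multipliers

Normal multipliers do not always exist. For $X=\mathbb R$, $f=y^4-4x^3y$ and $F=y-x+x^2$, we have $S(x)=\{x\}$, and $\bar x=0$ is optimal. Since $\nabla_xf(0,\cdot)\equiv0$, equation (3.2) forces $\mu=0$. We now show that such followers are exceptional among those with a given factorization.

Let $\Theta$ be the space of tuples $\theta=(\theta_0,\dots,\theta_{p+q})$, where $\theta_i$ is a polynomial of degree at most $r_i$ on $\mathbb R^{m_i}$. Denote by $(P_p^\theta)$ the program with lower-level data

$$H^\theta_i(x,y):=L_i\big(x,\pi_i(y)\big)+\theta_i\big(\pi_i(y)\big).$$

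The perturbed follower is still indifferent along the fibres of $\pi_0$.

**Theorem 4.1 (normal multipliers for almost every follower).** *Let $G$ and the maps $L_i,\pi_i$ in* (3.1) *be semialgebraic. Then there is a nowhere dense semialgebraic set $\mathcal N\subset\Theta$ of measure zero such that the following holds for every $\theta\notin\mathcal N$ and every $F\in C^1$. If $\bar x$ is upper-level regular and satisfies the assumptions of Theorem* 3.3 *or Theorem* 3.6 *for $(P_p^\theta)$, then the multiplier in that theorem, with $J=1$, can be chosen normal.*

The set $\mathcal N$ does not depend on $F$, and $F$ need not be semialgebraic.

**Proof.** We drop the index $j$, and form $\Delta$ from the data $H=H^\theta$. Consider tuples

$$\omega=(x,w,y_1,\dots,y_{n+2},\eta_1,\dots,\eta_{n+2},\zeta,\alpha,\nu),\qquad\nu\ge0,\quad\zeta_0=\sum_s\eta_{s0}.$$

Each tuple defines a linear form on $\Theta$,

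$$T_\omega(h):=\sum_i\Big[\sum_s\eta_{si}h_i(\pi_i(y_s))-\zeta_ih_i(\pi_i(w))\Big].$$

Let $\|T_\omega\|$ be the maximum of $|T_\omega|$ on the monomial basis of $\Theta$.

Call $\omega$ an *$R$-tuple* for $\theta$ if $x,w,y_s$ have norm at most $R$ and each of the following quantities has norm at most $R\nu$:

$$E:=\sum_s\nabla_xH(x,y_s)^\top\eta_s-\nabla_xH(x,w)^\top\zeta-\nabla G(x)^\top\alpha,$$

$$\nabla_yH(x,y_s)^\top\eta_s,\quad\nabla_yH(x,w)^\top\zeta,\quad\eta_{si}\Delta_i(x,w,y_s),\quad\zeta_i\Delta_i(x,w,w),\quad\alpha_lG_l(x).$$

Let $\mathcal N_R$ consist of those $\theta$ that have, for every $t\in(0,1)$, an $R$-tuple with $t\|T_\omega\|>\nu$. The sets $\mathcal N_R$ increase with $R$. They and their union $\mathcal N$ are semialgebraic by the Tarski–Seidenberg principle.

We claim that $\mathcal N_R$ has empty interior. Suppose that it contains an open ball $U$. Choose a semialgebraic map $(t,\theta)\mapsto\omega(t,\theta)$ on $(0,1)\times U$ whose values are $R$-tuples with $t\|T_\omega\|>\nu$. Apply Lemma 2.3 to the coordinates of $x,w,y_s$ and to the composite functions $\Delta_i(x,w,y_s)$, $\Delta_i(x,w,w)$ and $G_l(x)$.

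Fix a basis element $h$ of $\Theta$. Let a prime denote the total derivative at $\theta^*$ in direction $h$, with $t$ fixed. As $t\downarrow0$, the derivatives $x',w',y_s'$ are bounded, and

$$\eta_{si}\,\Delta_i(x,w,y_s)'=O(\nu),\qquad\zeta_i\,\Delta_i(x,w,w)'=O(\nu),\qquad\alpha_l\,G_l(x)'=O(\nu).\tag{4.1}$$

Since $\zeta_0=\sum_s\eta_{s0}$, the chain rule gives

$$\begin{aligned}\sum_s\langle\eta_s,\Delta(x,w,y_s)'\rangle-\langle\zeta,\Delta(x,w,w)'\rangle
&=\sum_s\langle\eta_s,H(x,y_s)'\rangle-\langle\zeta,H(x,w)'\rangle\\
&=T_\omega(h)+\langle E,x'\rangle+\langle\alpha,G(x)'\rangle\\
&\quad+\sum_s\langle\nabla_yH(x,y_s)^\top\eta_s,y_s'\rangle-\langle\nabla_yH(x,w)^\top\zeta,w'\rangle.\end{aligned}$$

By (4.1) and the definition of an $R$-tuple, the left side is $O(\nu)$, and so is every term in the last expression other than $T_\omega(h)$. Hence $\|T_\omega\|\le C\nu$ for small $t$. This contradicts $t\|T_\omega\|>\nu$ and proves the claim.

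A semialgebraic set with empty interior has measure zero. Thus $\mathcal N=\bigcup_{R\in\mathbb N}\mathcal N_R$ has measure zero and, being semialgebraic, is nowhere dense.

Now let $\theta\notin\mathcal N$, and let $F$ and $\bar x$ be as stated. The gradient of $F$ is bounded on bounded sets. By (3.7)–(3.9), the tuples of Lemma 3.2 with $\nu=|v|$ are therefore $R$-tuples for a single $R$. Since $\theta\notin\mathcal N_R$, there is $t>0$ such that

$$t\|T_{ik}\|_{r_i}\le|v|\quad\text{for all }i\text{ and }k.$$

If the limit measure $\mu$ in the proof of Theorem 3.3 were zero, then all $T_i$ would be zero. We would have $\alpha\ne0$ and $\nabla G(\bar x)^\top\alpha=0$, contrary to upper-level regularity. □

## 5 The Order of the Multipliers

The first example satisfies the regularity and compactness assumptions of [10]. It shows that order two is needed and that the new conditions can be nearly exact.

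**Example 5.1 (order two with an indifferent follower).** Let $X=\mathbb R^2$, $q=0$, $a,b\in\mathbb R$, and

$$f=y_1^4+x_1y_1^2+x_2y_1,\qquad g=y_2^2-1,\qquad F=(y_2+b)y_1+y_2^2+ax_1.$$

At a stationary point $y_1$ of $f(x,\cdot)$,

$$f(x,t)-f(x,y_1)=(t-y_1)^2\big((t+y_1)^2+2y_1^2+x_1\big).$$

So every lower-level solution satisfies $x_1\ge-2y_1^2$, while $y_2\in[-1,1]$ is arbitrary. For $a\ge0$ and $y\in S(x)$ this gives

$$\varphi_p(x)\ge1+(1-|b|)|y_1|-2ay_1^2.$$

Moreover, $y_1\to0$ as $x\to0$, and $\varphi_p(0)=1$. Hence $\bar x=0$ is a local optimal solution whenever $a\ge0$ and $|b|<1$. Its worst-case responses are $(0,\pm1)$.

Take $\pi_0(y)=y_1$, $\pi_1(y)=y_2$, $J=1$ and $z=0$. Then

$$\mu=v_+\delta_{(0,1)}+v_-\delta_{(0,-1)},\qquad T_0(h)=\beta h'(0)+Mh''(0),\quad M\ge0.$$

The admissible fields are $(V_0(y_1),V_1(y_2))$, and (3.2)–(3.5) reduce to

$$2M=a(v_++v_-),\qquad\beta=0,\qquad(1+b)v_+=(1-b)v_-,\qquad T_1=v_+\delta_1+v_-\delta_{-1}.$$

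A nonzero multiplier exists exactly when $a\ge0$ and $|b|\le1$. It is normal and unique up to scaling, and it has order two if $a>0$. Theorem 3.3 thus decides the local optimality of $\bar x=0$ for all $(a,b)$ with $|b|\ne1$.

Let $a>0$ and $b=0$. At both worst-case responses $\partial F/\partial y_1\neq0$, while the first and second $y$-derivatives of $f$ and $g$ involving $y_1$ vanish. So the KM-, M- and C-stationarity systems of [10] have no solution. The point $\bar x$ is not an optimistic solution either, since $F=ax_1<0$ at $y_2=0$ for $x_1<0$, whereas $F\ge0$ on $S(0)$ at $x=0$.

A small $\theta\in\Theta$ changes this follower only by a translation of $x$, an affine change of $y_2$, and a rescaling of $g$. After the same changes in $F$, the failure persists. Hence Theorem 4.1 has no counterpart for the stationarity systems of [10].

The second example shows that the order for equalities must grow with $n$.

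**Example 5.2 (order $n-1$ for equalities).** Fix integers $2\le l\le n\le2l-1$. Let $X=\{x\mid n\|x\|^2\le1\}$ and

$$f=0,\qquad g=y_2^2-1,\qquad c=y_1^2-y_2^{2l}-Q_x(y_2),\qquad Q_x(t):=\sum_{j=1}^nx_jt^{j-1}.$$

The sets $S(x)=K(x)$ are nonempty and uniformly bounded on $X$. Put $\gamma:=1+\frac1{2l}$ and

$$F:=W(y_1,y_2^l)+x_l,\qquad W(s,t):=(s^2-t^2)^2(s^2+t^2)^{(\gamma-4)/2},\quad W(0,0):=0.$$

The function $W$ is positively homogeneous of degree $\gamma>1$ and hence $C^1$. Both $F(0,\cdot)$ and $\nabla_yF(0,\cdot)$ vanish on $S(0)$.

We check that $\bar x=0$ is a strict local optimal solution. For small $x\ne0$, let $\tau$ be the largest $t\in(0,1]$ with $|Q_x(t)|\ge t^{2l}/2$. It exists because $Q_x\neq0$ has degree less than $2l$. Moreover, $\tau\to0$ as $x\to0$, and $|Q_x(\tau)|=\tau^{2l}/2$. The point

$$y=\Big(\sqrt{\tau^{2l}+Q_x(\tau)},\ \tau\Big)$$

lies in $S(x)$, and homogeneity gives $W(y_1,y_2^l)\ge C_1\tau^{l+1/2}$ with $C_1>0$. On $[\tau,2\tau]$ we have $|Q_x|\le(2\tau)^{2l}$. Equivalence of norms, applied to the polynomial $Q_x(\tau\,\cdot)$ on $[1,2]$, yields $|x_l|\tau^{l-1}\le C_2\tau^{2l}$. Therefore

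$$\varphi_p(x)\ge C_1\tau^{l+1/2}-C_2\tau^{l+1}>0=\varphi_p(0)$$

for small $x\ne0$.

Take $\pi_0\equiv0$, $L_0\equiv0$, $\pi_1=\pi_2=\mathrm{id}$, $J=1$, and any reference point. Then $\alpha=0$, and (3.4) gives $T_0=0$. Equation (3.3) with $V=(h,0)$ gives $T_2(y_1h)=0$, so $T_2$ is supported at the origin. By (3.4), $T_1$ is supported where $y_2=\pm1$. Equation (3.3) with $V=(0,h)$ then gives $T_1=0$ and $T_2(y_2^{2l-1}h)=0$. Hence

$$T_2(h)=\sum_{j=0}^{2l-2}\frac{t_j}{j!}\,\partial_{y_2}^jh(0).$$

Equation (3.2) says that $t_{l-1}=-\mu(1)$ and that $t_j=0$ for all other $j<n$.

Every nonzero multiplier therefore has order at least $l-1$. For $l=n$ this lower bound is $n-1$. For $n=2l-1$ there is no nonzero singular multiplier, and the normal ones have order exactly $(n-1)/2$.

## 6 Concluding Remarks

Theorem 3.3 removes (A1), (A2) and both regularity conditions from the main result of [10]. In exchange it needs smoother lower-level data and allows multipliers of higher order, which may be singular. Section 5 and the example opening Section 4 show that neither higher order nor singular multipliers can be avoided in general. Theorem 4.1 shows that, for semialgebraic data and upper-level regular solutions, normal multipliers exist outside an exceptional set of followers.

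When a nonzero singular multiplier exists, the rule gives no information about $F$. This happens, for instance, if an indifference of the follower is recorded neither by the factorization nor by the partition, so these should be chosen to fit the problem. We have not derived M- or C-type sign conditions for biactive constraints. The exact order needed for equalities also remains open; for $n\ge2$ it lies between $n-1$ and $n+2$.
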